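# A probabilistic matrix cube theorem for LMIs with one uniform interval matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear matrix inequalities (LMIs) perturbed by a term $\rho(L^{\mathrm T}\Delta M+M^{\mathrm T}\Delta^{\mathrm T}L)$, where the entries of $\Delta$ are independent and uniform on $[-1,1]$. Quadratic stability and stabilization of an interval matrix with equal radii have this form. Standard randomized methods need at least order $1/\varepsilon$ samples to reach violation probability $\varepsilon$.

For every fixed $\alpha>\pi/2$, we give a randomized cutting plane method whose cost, in real arithmetic, is polynomial in the problem size and in $\ln(1/\varepsilon)$. It applies when $\varepsilon$ is below a fixed inverse power of the problem size. With high probability, it either returns a point with violation probability at most $\varepsilon$ at radius $\rho$, or correctly reports that the search region contains no ball of prescribed size made of such points at radius $\alpha\rho$. Robust feasibility is not assumed. For $\alpha<\pi/2$ the task is NP-hard. The main tool is an importance sampler for large deviations of the largest eigenvalue.

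*Keywords:* Randomized algorithms; Chance-constrained linear matrix inequalities; Interval matrices; Rare events

## 1. Introduction

Probabilistic methods replace a robust LMI by the requirement that it fail with probability at most $\varepsilon$. A basic instance is the search for $P\succ0$ such that

$$(A_0+\rho\Delta)^{\mathrm T}P+P(A_0+\rho\Delta)\prec0 \tag{1}$$

for most matrices $\Delta$ with entries in $[-1,1]$. Calafiore and Dabbene (2007) tested their probabilistic cutting plane method on this problem. They obtained a solution with $\varepsilon=10^{-4}$, and then found that no robust solution existed.

That experiment points to two limits of the theory. First, the cost grows as $1/\varepsilon$, both for sequential methods (Calafiore & Polyak, 2001; Kanev, De Schutter, & Verhaegen, 2003) and for the scenario approach (Calafiore & Campi, 2006). Second, the convergence proofs for these sequential methods assume robust feasibility. They therefore do not cover the instances where accepting a small risk is most useful.

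The picture is clearer at $\varepsilon=0$. There, the matrix cube theorem of Ben-Tal and Nemirovski (2002) determines the largest admissible $\rho$ within a factor $\pi/2$ in polynomial time. For $\varepsilon>0$, the convex approximations of Ben-Tal and Nemirovski (2009) and So (2011) use a safety factor that grows with the dimension and with $1/\varepsilon$. Nemirovski and Shapiro (2006) obtain sample sizes polynomial in $\ln(1/\varepsilon)$ by amplifying the uncertainty, with an amplification that grows as $\varepsilon$ decreases. Choi, Deo, Lagoa, and Subramanyam (2024) study a related scaling of the constraints. These results do not give a constant approximation factor for (1).

This paper shows that any factor above $\pi/2$ can be attained for the chance-constrained problem, at a cost polynomial in $\ln(1/\varepsilon)$. We assume one full block of uniform parameters and a polynomially small $\varepsilon$. The threshold $\pi/2$ is sharp. The result concerns complexity: the degree of the polynomial is large and depends on the distance from $\pi/2$.

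The method keeps the two-phase structure of Calafiore and Dabbene (2007), but its oracle draws from a distribution adapted to the query point. This distribution must expose failures of probability $\varepsilon$ without exposing much rarer ones. Tilting towards one bad direction is not enough, because exponentially many directions may contribute to a failure.

Several ingredients come from earlier work. Tilting along a random direction was used by Guionnet and Husson (2020), and by Cook, Ducatez, and Guionnet (2023), to obtain asymptotic large deviation principles for Wigner matrices. The $2/\pi$ Gaussian rounding is that of Nesterov (1998) and Ben-Tal and Nemirovski (2002). Enumerating coarse profiles is familiar from symmetric norm optimization (Chakrabarty & Swamy, 2019). Our centering step is related to weak regularity (Frieze & Kannan, 1999) and correlation rounding (Barak, Raghavendra, & Steurer, 2011).

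Section 2 states the problem. Sections 3 and 4 describe the cutting plane scheme and its sampler. Section 5 contains the main theorem, and Section 6 treats (1) and proves sharpness. One long proof is given in the Appendix.

## 2. Problem statement

For $x\in\mathbb R^n$ and $\Delta\in\mathbb R^{a,b}$, consider the symmetric $m\times m$ matrix

$$F(x,\Delta)\doteq-Q(x)+L(x)^{\mathrm T}\Delta M(x)+M(x)^{\mathrm T}\Delta^{\mathrm T}L(x).$$

Here $Q,L,M$ are affine and one of $L,M$ is constant. Let Prob be the uniform measure on $\mathscr D\doteq[-1,1]^{a\times b}$, and define

$$\mathrm{Viol}_\rho(x)\doteq\mathrm{Prob}\{F(x,\rho\Delta)\not\prec0\}.$$

Problem (1) has $L=P$ and $M=I$. Quadratic stabilization of $[A_0\ B_0]+\rho\Delta$ has $L=I$, with $M$ formed by the usual state feedback variables.

We are given $\rho>0$, a hypercube of radius $R$, a tolerance $r\in(0,R)$, and $\varepsilon,\beta\in(0,1)$. Set

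$$p\doteq\ln\frac1\varepsilon,\qquad N_0\doteq n+m+a+b+\ln\frac Rr+\ln\frac1\beta,\qquad N\doteq N_0+p.$$

Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost. Symmetric eigendecompositions have polynomial cost. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product.

We use four standard facts.

**(F1)** If $\mathscr K$ is symmetric and convex and $\mathrm{Prob}\{\Delta\notin\mathscr K\}\le2\varepsilon\le1/2$, then $\mathrm{Prob}\{\Delta\notin t\mathscr K\}\le(4\varepsilon)^{(t+1)/2}$ for $t\ge1$ (Borell, 1974).

**(F2)** If $f$ is $\ell$-Lipschitz, then $\mathrm{Prob}\{|f-\mathbb Ef|\ge s\}\le2e^{-s^2/2\ell^2}$ (Ledoux, 2001).

**(F3)** A linear form in $\Delta$ is at least half its standard deviation with probability at least $3/32$, by the Paley–Zygmund inequality.

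**(F4)** If $u,v$ are jointly Gaussian, then $\mathbb E|u|\,\mathbb E|v|\ge\frac2\pi(\mathbb Eu^2\,\mathbb Ev^2)^{1/2}$. If they are centered, the same bound holds for $\mathbb E|uv|$.

For the first part of (F4), let $g,g'$ be independent standard Gaussians. The map $y\mapsto\mathbb E|\sqrt y+g|$ is concave, so $\mathbb E|s+g|\ge\mathbb E|sg'+g|$. For the second, unit variances and correlation $c$ give $\mathbb E|uv|=\frac2\pi(\sqrt{1-c^2}+c\arcsin c)$.

## 3. A cutting plane scheme with a rare-event oracle

Fix $\gamma\in(0,1/10)$ and let $\alpha_0\doteq\pi/(2(1-\gamma))$.

### 3.1. Inner iterations

At a query point with $Q=Q(x)\succ0$, put $U=\rho LQ^{-1/2}$, $V=MQ^{-1/2}$, and

$$X(\Delta)\doteq U^{\mathrm T}\Delta V+V^{\mathrm T}\Delta^{\mathrm T}U,\qquad\lambda(\Delta)\doteq\lambda_{\max}(X(\Delta)).$$

For $s>0$, we have $F(x,s\rho\Delta)\prec0$ exactly when $s\lambda(\Delta)<1$.

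**Theorem 1** (*Rare-event sampler*). *There is $C=C(\gamma)$ with the following property. For any $U\in\mathbb R^{a,m}$, $V\in\mathbb R^{b,m}$ and $p\ge C\ln N$, the sampler of Section 4 uses at most $N^C$ operations. It outputs either nothing or a matrix $\Delta\in\mathscr D$ with $\alpha_0\lambda(\Delta)\ge1$. Moreover:*

(a) *For every Borel set $\mathscr B$, it outputs an element of $\mathscr B$ with probability at most $2e^{(1+\gamma)p}\,\mathrm{Prob}\{\mathscr B\}$.*

(b) *If $\mathrm{Prob}\{\lambda(\Delta)\ge1\}\ge e^{-p}$, it produces an output with probability at least $N^{-C}$.*

The oracle works as follows. If $Q(x)\not\succ0$, it returns $\Delta=0$. Otherwise it calls the sampler up to $N_{\rm inner}$ times and returns the first output. If there is none, it accepts $x$.

### 3.2. Outer iterations

A *run* applies the ellipsoid method, starting from the ball that circumscribes the hypercube. An accepted point is returned as the solution.

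If the oracle instead returns $\Delta$, take a top eigenvector $\xi$ of $F(x,\alpha_0\rho\Delta)$. The affine function $x'\mapsto\xi^{\mathrm T}F(x',\alpha_0\rho\Delta)\xi$ is nonnegative at $x$. Its gradient defines a neutral cut that retains every $x'$ with $F(x',\alpha_0\rho\Delta)\prec0$.

The run fails if this gradient vanishes, or after $N_{\rm outer}$ cuts. The algorithm declares infeasibility if $J$ independent runs fail. We set

$$N_{\rm outer}=\Big\lfloor2n(n+1)\ln\frac{nR}r\Big\rfloor+1,\quad J=\Big\lceil\log_2\frac2\beta\Big\rceil,\quad N_{\rm inner}=\Big\lceil N^C\ln\frac{2JN_{\rm outer}}\beta\Big\rceil.$$

## 4. Construction of the sampler

The sampler finds a sequence of Gaussian vectors by convex programming, and uses them to tilt $\Delta$ progressively. It keeps a draw only if an explicit likelihood ratio is small enough. Its parameters $T,K,\delta$ depend only on $\gamma$ and are fixed in the Appendix.

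### 4.1. A convex relaxation

The logarithmic moment generating function of an entry of $\Delta$ is

$$\Lambda(z)\doteq\ln\frac{\sinh z}z=\varphi(z^2),\qquad\varphi(y)\doteq\sum_{l\ge1}\ln\Big(1+\frac y{\pi^2l^2}\Big).$$

The function $\Lambda$ is convex, while $\varphi$ is increasing and concave. Also,

$$|\Lambda'(z)|\le\min\{1,|z|\},\qquad z^2/6-z^4/180\le\Lambda(z)\le z^2/6. \tag{2}$$

For a matrix $\theta$, write $\Lambda(\theta)=\sum_{ij}\Lambda(\theta_{ij})$. *Drawing with tilt $\theta$* means drawing from the product density $e^{\langle\theta,\Delta\rangle-\Lambda(\theta)}$ with respect to Prob. Define

$$h(y)\doteq-\tfrac12\ln\big(1-\min\{y,1-\gamma/2\}\big),\qquad\Psi(\Delta)\doteq\operatorname{Tr}h(X(\Delta)).$$

For an $m\times m$ matrix $\Xi\succcurlyeq0$, put $\hat u_i(\Xi)=(U\Xi U^{\mathrm T})_{ii}^{1/2}$, $\hat v_j(\Xi)=(V\Xi V^{\mathrm T})_{jj}^{1/2}$, and

$$z(\Xi)\doteq\hat u\hat v^{\mathrm T},\qquad H_\Xi(y)\doteq\sum_i\varphi(y\hat u_i^2),\qquad D(\Xi)\doteq\tfrac12(\operatorname{Tr}\Xi-m-\ln\det\Xi).$$

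Then $\Lambda(tz(\Xi))=\sum_jH_\Xi(t^2\hat v_j^2)$. This expression need not be concave in $\Xi$, so we guess an approximation of $H_\Xi$.

Consider the grid $y_l=N^{-4}(1+\delta)^l$, $l\ge0$, up to its first point above $N^2$. Take a nondecreasing sequence $h_l\le N^5$ with values in $\{0\}\cup\{N^{-1}(1+\delta)^i:i\ge0\}$. Its *profile* is the least nonnegative, nondecreasing, concave function $H$ on $[0,\infty)$ with $H(y_l)\ge h_l$. The sequences are monotone, with $O(\delta^{-1}\ln N)$ terms and possible values. Hence there are $N^{O(1/\delta)}$ of them.

For $k=0,\dots,2K$, set

$$t_k\doteq\min\{k/K,1\},\qquad\tau_k\doteq Tp\,(\max\{k/K-1,0\})^2.$$

Given profiles $H_k$ and integers $\psi_k$, let $\mathscr C$ be the set of $(\mu,\Sigma,G_0,\dots,G_{2K})$ satisfying the following constraints, where $\Xi_k\doteq G_k+\tau_k\Sigma$:

$$\Sigma\succcurlyeq\mu\mu^{\mathrm T},\quad\operatorname{Tr}\Sigma\le2,\quad\tfrac18I\preccurlyeq G_k\preccurlyeq\tfrac3\gamma I,\quad\|G_{k+1}-G_k\|\le\tfrac{25}{\gamma^2K}, \tag{3}$$

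$$H_{\Xi_k}(y_l)+1/N\ge H_k(y_l)\quad\text{for all }l, \tag{4}$$

$$\sum_jH_k\big(t_k^2\hat v_j(\Xi_k)^2\big)-D(\Xi_k)\ge\psi_k-(1+\gamma/4)p, \tag{5}$$

$$\sum_jH_{2K}\big(\hat v_j(\Xi_{2K})^2\big)\ge Tp/10. \tag{6}$$

The set $\mathscr C$ is compact and convex. By minimality of the profile, (4) implies $H_{\Xi_k}+1/N\ge H_k$ everywhere.

### 4.2. The sampler

Let $\sigma\doteq\|U\|\|V\|$ and $q\doteq\lceil8\delta^{-1}\ln N\rceil$. If a step cannot be completed within its polynomial budget, there is no output.

**Step 0 (plain draw).** With probability $1/2$, draw $\Delta$ from Prob, output it if $\lambda(\Delta)\ge2/\pi$, and stop. Otherwise go to Step 1.

**Step 1 (guess).** Choose uniformly an integer $j\ge0$ with $\sigma/N\le2^j\le2\sigma N$. Rescale $U,V$ so that $X$ is divided by $2^j$ and $\|U\|=\|V\|$. Choose uniformly the sequences defining the $H_k$, and integers $\psi_k\in[-N^2,N^2]$.

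**Step 2 (centering).** Let $\mathscr Z\doteq\{Z:0\preccurlyeq Z\preccurlyeq I,\ \operatorname{Tr}Z\le q\}$ and

$$\Sigma_\nu\doteq\Sigma-\mu\nu^{\mathrm T}-\nu\mu^{\mathrm T}+\nu\nu^{\mathrm T}.$$

Starting from $\nu=0$, repeat the following at most $\lfloor8/\delta\rfloor+1$ times. Approximately solve the saddle point problem $\min_{\mathscr C}\max_{\mathscr Z}\langle Z,\Sigma_\nu\rangle$, obtaining one of two outcomes.

- A point of $\mathscr C$ with $\max_{\mathscr Z}\langle Z,\Sigma_\nu\rangle\le2\delta$. Go to Step 3 with this point.
- A matrix $Z\in\mathscr Z$ with $\min_{\mathscr C}\langle Z,\Sigma_\nu\rangle\ge\delta$. Let $\Pi$ project onto its eigenspaces with eigenvalues at least $\delta/2$. Add to $\nu$ a uniform vector from the ball of radius 2 in the range of $\Pi$.

**Step 3 (rounding).** Put $\Gamma=\Sigma-\mu\mu^{\mathrm T}$. Draw independent Gaussians $g\sim\mathcal N(0,I)$ and $\hat\zeta\sim\mathcal N(\mu,\Gamma)$. Let

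$$\mathscr J\doteq\{(i,j):z(\Xi_k)_{ij}>\delta\text{ for some }k\}.$$

Set $S_{ij}=\pi/2$ on $\mathscr J$ and $S_{ij}=1$ elsewhere, and define

$$\xi_k\doteq G_k^{1/2}g+\sqrt{\tau_k}\,\hat\zeta,\qquad\theta_k\doteq t_k\,S\circ\big((U\xi_k)(V\xi_k)^{\mathrm T}\big).$$

Let $\ell_k$ be the logarithm of the density of $\xi_k$ with respect to $\mathcal N\doteq\mathcal N(0,I)$.

**Step 4 (acceptance).** Draw $\omega$ uniformly in $[0,2K)$. Put $k=\lfloor\omega\rfloor$ and $\theta=\theta_k+(\omega-k)(\theta_{k+1}-\theta_k)$. Draw $\Delta$ with tilt $\theta$, and accept it if

$$\lambda(S\circ\Delta)\ge1-\gamma,\qquad t_k\lambda(S\circ\Delta)\le1-\gamma/2, \tag{7}$$

$$\ell_k(\xi_k)+\langle\theta-\theta_k,\Delta\rangle-\Lambda(\theta)+\Psi(t_kS\circ\Delta)\le(1+\gamma)p. \tag{8}$$

Let $\Delta^-$ be $\Delta$ with the entries outside $\mathscr J$ negated. On acceptance, output whichever of $\Delta,\Delta^-$ has the larger value of $\lambda$.

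### 4.3. Proof of Theorem 1(a)

The matrix $\frac2\pi S\circ\Delta$ is a convex combination of $\Delta$ and $\Delta^-$. By (7) and convexity of $\lambda$, the output satisfies $\alpha_0\lambda\ge1$. Undoing the rescaling preserves this inequality.

Whenever $t\ge0$ and $t\lambda(S\circ\Delta)\le1-\gamma/2$, Gaussian integration gives

$$\int\exp\big(\tfrac t2\xi^{\mathrm T}X(S\circ\Delta)\xi\big)\,\mathcal N(d\xi)=\exp\Psi(tS\circ\Delta). \tag{9}$$

Condition on Steps 1–2 and on $\omega$. This fixes $S$ and $k$. If $\mathcal P$ denotes the conditional law of $\xi_{k+1}$ given $\xi_k$, the law of $(\xi_k,\xi_{k+1},\Delta)$ is

$$e^{\ell_k(\xi_k)+\langle\theta,\Delta\rangle-\Lambda(\theta)}\,\mathcal N(d\xi_k)\,\mathcal P(d\xi_{k+1}\mid\xi_k)\,\mathrm{Prob}(d\Delta).$$

On acceptance, (8) bounds the exponent by

$$(1+\gamma)p+\tfrac{t_k}2\xi_k^{\mathrm T}X(S\circ\Delta)\xi_k-\Psi(t_kS\circ\Delta).$$

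Integrate over $\xi_{k+1}$, and then over $\xi_k$ using (9). An accepted $\Delta$ lies in $\mathscr B$ with probability at most $e^{(1+\gamma)p}\mathrm{Prob}\{\mathscr B\}$. The same holds for $\Delta^-$, since sign changes preserve Prob. Step 0 also satisfies the required bound. □

Part (b) is proved in the Appendix.

## 5. Properties and convergence

**Theorem 2** (*Probabilistic matrix cube theorem*). *For every $\gamma\in(0,1/10)$ there is $C'=C'(\gamma)$ such that the following holds whenever $\varepsilon\le N_0^{-C'}$. The algorithm of Section 3 uses at most $(N_0+\ln(1/\varepsilon))^{C'}$ operations. With probability at least $1-\beta$, one of the following occurs:*

1. *It returns $x$ with $\mathrm{Viol}_\rho(x)\le\varepsilon$.*
2. *It declares infeasibility, and the hypercube contains no ball of radius $r$ on which $\mathrm{Viol}_{(\pi/2+9\gamma)\rho}\le\varepsilon$.*

**Proof.** For large $C'$, the hypothesis makes $p/\ln N$ larger than any prescribed constant. Thus Theorem 1 applies, and the operation count follows.

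By Theorem 1(b), a query point with $\mathrm{Viol}_\rho>\varepsilon$ is accepted with conditional probability at most

$$(1-N^{-C})^{N_{\rm inner}}\le\frac\beta{2JN_{\rm outer}}.$$

A bad point is therefore returned with probability at most $\beta/2$.

Now put $\alpha=\pi/2+9\gamma$, so that $\alpha\ge(1+4\gamma)\alpha_0$. Suppose that $\mathrm{Viol}_{\alpha\rho}\le\varepsilon$ on a ball of radius $r$ and center $x^\circ$ in the hypercube. Let $x^*$ be one of the $2n$ points $x^\circ\pm re_i$.

The set $\{\Delta:F(x^*,\pm\alpha\rho\Delta)\prec0\}$ is symmetric and convex, with probability at least $1-2\varepsilon$. In particular, it contains $0$. By (F1),

$$\mathrm{Viol}_{\alpha_0\rho}(x^*)\le(4\varepsilon)^{1+2\gamma}.$$

Apply Theorem 1(a) at each call, conditionally on the past. The probability that a given run produces a scenario violated by one of the $2n$ points is at most

$$4nN_{\rm outer}N_{\rm inner}\,e^{(1+\gamma)p}(4\varepsilon)^{1+2\gamma}\le64nN_{\rm outer}N_{\rm inner}\,e^{-\gamma p}\le\tfrac12.$$

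Outside this event, no gradient vanishes and every cut retains the convex hull of these points. The hull contains a ball of radius $r/\sqrt n$. The initial ball has radius $R\sqrt n$, and each cut multiplies the volume by at most $e^{-1/(2(n+1))}$. Hence $N_{\rm outer}$ cuts are impossible, and the run returns a point. All $J$ runs fail with probability at most $\beta/2$. □

## 6. Quadratic stability of interval matrices

Consider (1) with $A_0$ Hurwitz of order $m$, and let $x$ list the free entries of $P$. Any returned matrix satisfies $A_0^{\mathrm T}P+PA_0\prec0$, and is thus positive definite. Here the ball condition can be replaced by a bound on the condition number.

**Corollary 1.** *Suppose that $I\preccurlyeq P^*\preccurlyeq\kappa I$ and $\mathrm{Viol}_{(\pi/2+10\gamma)\rho}(P^*)\le\varepsilon$. Center the hypercube at $0$ and take $R=\kappa+1$ and $r=c\gamma\rho/(\|A_0\|+m\rho)$, for a small absolute constant $c$. If $\varepsilon\le N_0^{-C'}$, then with probability at least $1-\beta$ the algorithm returns $P\succ0$ with $\mathrm{Viol}_\rho(P)\le\varepsilon$.*

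**Proof.** Applying (F3) to $(P^*\xi)^{\mathrm T}\Delta\xi$ for each unit $\xi$ gives $Q(P^*)\succcurlyeq\rho I/2$. Whenever $F(P^*,(\pi/2+10\gamma)\rho\Delta)\prec0$, affinity in $\Delta$ yields

$$F(P^*,(\pi/2+9\gamma)\rho\Delta)\prec-\tfrac\gamma3Q(P^*)\preccurlyeq-\tfrac{\gamma\rho}6I.$$

The left side remains negative definite on the ball of radius $r$ around $P^*$. This excludes the second outcome of Theorem 2. □

**Remark 1.** The gain over robust design can be large. For $A_0=-I$, the robust radius is $1/m$. On the other hand, $\|\Delta\|=O(\sqrt m)$ with probability $1-e^{-m}$. At $\varepsilon=e^{-m}$, radii of order $1/\sqrt m$ are therefore admissible.

**Theorem 3** (*Sharpness*). *Fix $1\le\alpha<\pi/2$. For problem (1) with rational data, symmetric $A_0$ and $\ln(1/\varepsilon)=\Theta(m^2)$, it is NP-hard to distinguish between the following cases:*

1. *$P=I$ satisfies (1) at radius $\alpha\rho$ for all $\Delta\in\mathscr D$.*
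2. *$\mathrm{Viol}_\rho(P)>\varepsilon$ for every $P\succ0$.*

**Proof.** Briët, Regev, and Saket (2017) proved that it is NP-hard to approximate

$$\mathrm{opt}\doteq\max_{s\in\{\pm1\}^m}s^{\mathrm T}Ws,\qquad W\succcurlyeq0,$$

within any constant factor below $\pi/2$. Adding a small multiple of $I$, we may assume $W\succ0$. Take $A_0=-W^{-1}$ and $\varepsilon=(\gamma/4)^{m^2}$, with $\gamma$ a small rational constant.

We have $\xi^{\mathrm T}\Delta\xi\le\|\xi\|_1^2\le\mathrm{opt}\cdot\xi^{\mathrm T}W^{-1}\xi$. Thus the first case holds if $\alpha\rho\,\mathrm{opt}<1$.

Suppose instead that $(1-\gamma)\rho\,\mathrm{opt}\ge1$. Let $s$ be optimal and put $\Delta_0=(1-\gamma)ss^{\mathrm T}$. The symmetric matrix $A_0+\rho\Delta_0$ has an eigenvector $\xi$ with nonnegative eigenvalue. For any $P\succ0$, the affine function $\Delta\mapsto\xi^{\mathrm T}F(P,\rho\Delta)\xi$ is nonnegative at $\Delta_0$, and hence on an orthant with apex $\Delta_0$. That orthant has probability at least $(\gamma/2)^{m^2}>\varepsilon$, so the second case holds.

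Since $\operatorname{Tr}W\le\mathrm{opt}\le m\operatorname{Tr}W$, testing a geometric sequence of radii approximates opt within $\alpha(1+\gamma)/(1-\gamma)<\pi/2$. □

In the first case, strict feasibility at the rational vertices provides a feasible ball with $\ln(1/r)$ polynomial in the input length. The hard instances therefore fall within the setting of Theorem 2.

## 7. Conclusions

For LMIs with one full block of uniform interval uncertainty, polynomially small and even exponentially small risks can be handled at a cost polynomial in $\ln(1/\varepsilon)$. The loss in the uncertainty radius can be made arbitrarily close to $\pi/2$, and a smaller loss is NP-hard to guarantee. The proof does not cover arbitrary entrywise radii or a dimension-independent $\varepsilon$. Finding a sampler of practical complexity with the same guarantee remains open.

## Appendix A. Proof of Theorem 1(b)

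Constants $c>0$, and those in $O(\cdot)$, depend only on $\gamma$ and $T$. Those in Section A.1 do not depend on $T$. We choose $T$ large in terms of $\gamma$, then the integer $K$ large, and then $\delta$ small.

A quantity is called *polynomial* if it is at most $N^{C_1}$, with $C_1$ depending only on these parameters. The constant $C$ is chosen last. We may therefore assume that $p$ and $N$ exceed any required constant, and that each polynomial quantity below is at most $e^{\delta p/4}$.

### A.1. Normalization and basic estimates

Take top right singular vectors of $U$ and $V$ with nonnegative inner product. Their normalized sum $\xi$ satisfies $|U\xi||V\xi|\ge\sigma/2$, so $\xi^{\mathrm T}X(\Delta)\xi$ has variance at least $\sigma^2/3$. Also, $\|X(\Delta)\|\le2\sigma N$ on $\mathscr D$.

Together with (F3), these bounds show that the largest $j\ge0$ with $\mathrm{Prob}\{\lambda\ge2^j\}\ge e^{-p}$ is among the choices in Step 1. From now on, all notation refers to the data rescaled with this $j$. Thus

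$$\mathrm{Prob}\{\lambda\ge1\}\ge e^{-p},\qquad\mathrm{Prob}\{\|X\|\ge2\}\le2e^{-p}. \tag{A.1}$$

The function $\lambda$ is $2\sigma$-Lipschitz. If $\sigma^2p\le10^{-3}$, (F2) first gives $\mathbb E\lambda\ge1-4\sigma\sqrt p$. It then gives $\lambda\ge1-8\sigma\sqrt p>2/\pi$ with probability at least $1/2$, so Step 0 proves the claim. Assume henceforth that $\sigma^2p>10^{-3}$.

By (F1), $\mathbb E\|X\|^2=O(1)$, and hence $\sigma=O(1)$. For unit $\xi$, direct expansion gives

$$3\,\mathbb E|X\xi|^2\ge\|U\|_F^2|V\xi|^2+\|V\|_F^2|U\xi|^2-2\sigma^2.$$

Consequently,

$$\|U\|_F\|V\|+\|U\|\|V\|_F=O(1),\qquad\|U\|_F\|V\|_F=O(1/\sigma)=O(\sqrt p). \tag{A.2}$$

The gradient of $\Psi$ is $2Uh'(X)V^{\mathrm T}$, after smoothing the corner of $h$. Since $|h'|\le1/\gamma$, (A.2) shows that $\Psi$ is $O(1)$-Lipschitz.

Put $\psi(t)=\mathbb E\Psi(t\Delta)$. We have $|h(y)-y/2|=O(y^2)$, $\mathbb EX=0$ and $\mathbb E\|X\|_F^2=O(p)$. Thus, for $0\le t\le2$,

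$$|\psi(t)|=O(p),\qquad\mathrm{Prob}\{|\Psi(t\Delta)-\psi(t)|>\delta p\}\le2e^{-c\delta^2p^2}. \tag{A.3}$$

Next define

$$\mathscr W\doteq\{w:|w_{ij}|\le1,\ \|w\|_F^2\le p\},\qquad\|z\|_*\doteq\max_{w\in\mathscr W}\langle w,z\rangle.$$

This norm is monotone in the absolute values of the entries, and $\|z\|_F\le\|z\|_*\le\sqrt p\,\|z\|_F$.

For $w=\Lambda'(z)$, taken entrywise, (2) gives

$$\|w\|_F^2\le\langle w,z\rangle\le\max\{1,\|w\|_F/\sqrt p\}\,\|z\|_*.$$

Hence $\Lambda'(z)\in\max\{1,\|z\|_*/p\}\,\mathscr W$, and

$$|\Lambda(z)-\Lambda(z')|\le\max\{1,\|z\|_*/p,\|z'\|_*/p\}\,\|z-z'\|_*. \tag{A.4}$$

For $w\in\mathscr W$, the density $\prod_{ij}(1+w_{ij}\Delta_{ij})$ gives $\Delta$ the mean $w/3$, and has second moment at most $e^{p/3}$. By (A.1) and the Cauchy–Schwarz inequality,

$$\|X(w)\|/3\le2+2\sigma Ne^{p/6}(2e^{-p})^{1/2}=O(1).$$

This means that $\|(U\xi)(V\xi)^{\mathrm T}\|_*=O(|\xi|^2)$. By (F4),

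$$\|z(\Xi)\|_*\le\tfrac\pi2\,\mathbb E\|(U\xi)(V\xi)^{\mathrm T}\|_*,\qquad\xi\sim\mathcal N(0,\Xi). \tag{A.5}$$

For unit vectors $\xi,\eta$, the matrix $z(\xi\xi^{\mathrm T}+\eta\eta^{\mathrm T})$ dominates $(U\xi)(V\eta)^{\mathrm T}$ entrywise in absolute value. Therefore

$$\|U^{\mathrm T}wV\|=O(1)\qquad\text{for }w\in\mathscr W. \tag{A.6}$$

Introduce the seminorm

$$[\xi]\doteq\inf_{\xi=\xi'+\xi''}\Big(\frac{|U\xi'|}{\|U\|_F}+\frac{|V\xi'|}{\|V\|_F}+\frac{|\xi''|}{\sqrt p}\Big).$$

Decompose $\xi$ and $\eta$ in this way and expand their product. Bound the term containing $\xi''$ and $\eta''$ by (A.6), and the other three by $\|z\|_*\le\sqrt p\,\|z\|_F$ and (A.2). We obtain

$$\|(U\xi)(V\eta)^{\mathrm T}\|_*=O(p\,[\xi][\eta]). \tag{A.7}$$

### A.2. Conditional moments belong to the relaxation

Under (3), a centered Gaussian vector with covariance $\Xi_k$ has $\mathbb E[\xi]^2=O(1)$. Indeed, its $G_k$ component can serve as $\xi'$ and its $\tau_k\Sigma$ component as $\xi''$. By (A.4), (A.5) and (A.7),

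$$\|z(\Xi_k)\|_*=O(p),\qquad\Lambda(z(\Xi_k))=O(p). \tag{A.8}$$

Moreover, $\hat u_i,\hat v_j=O(\sqrt p)$, so these numbers are at most $N$.

For $\Delta$ with $\lambda(\Delta)\ge1$ and $\|X(\Delta)\|\le6$, choose measurably a unit top eigenvector $\zeta(\Delta)$. By functional calculus, define

$$G_k(\Delta)\doteq\big(I-\min\{t_kX(\Delta),1-\gamma/2\}\big)^{-1},\qquad\Xi_k(\Delta)\doteq G_k(\Delta)+\tau_k\zeta\zeta^{\mathrm T}.$$

Then $I/7\preccurlyeq G_k(\Delta)\preccurlyeq2I/\gamma$ and $\|G_{k+1}(\Delta)-G_k(\Delta)\|\le24/(\gamma^2K)$.

Round each $H_{\Xi_k(\Delta)}(y_l)$ down to an allowed value, and let $H_k$ be the resulting profile. Since $H_{\Xi_k(\Delta)}$ is concave, vanishes at $0$, and is at most $1/N$ at $y_0$,

$$H_k\le H_{\Xi_k(\Delta)}\le(1+\delta)^2H_k+2/N\qquad\text{on }[0,N^2]. \tag{A.9}$$

By (F1), $\mathrm{Prob}\{\|X\|>6\}\le16e^{-2p}$. Using (A.1), (A.3) and the count of profiles, we find an event $\mathscr E$ of probability at least $e^{-(1+\delta/2)p}$ on which:

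- $\lambda\ge1$ and $\|X\|\le6$;
- all the profiles $H_k$ are constant;
- $\Psi(t_k\Delta)\ge\psi(t_k)-\delta p$ for all $k$.

Suppose that Step 1 guesses the above $j$, these profiles, and $\psi_k=\lfloor\psi(t_k)\rfloor$. This happens with inverse polynomial probability.

**Lemma 1.** *If $\mathscr E'\subseteq\mathscr E$ has probability at least $e^{-(1+\delta)p}$, then the conditional means of $\zeta$, $\zeta\zeta^{\mathrm T}$ and $G_k(\Delta)$ given $\mathscr E'$ form a point of $\mathscr C$.*

**Proof.** Constraints (3) and (4) hold pointwise, and thus on average.

Draw $\Delta$ conditionally on $\mathscr E'$, and then $\xi\sim\mathcal N(\sqrt{\tau_k}\zeta,G_k(\Delta))$. The second moment of $\xi$ is $\Xi_k$. Write $u=U\xi$ and $v=V\xi$.

The relative entropy of $(\Delta,\xi)$ with respect to $\mathrm{Prob}\otimes\mathcal N$ is at most $(1+\delta)p+\mathbb ED(G_k(\Delta))+\tau_k/2$. Now apply the chain rule in the other order. The marginal of $\xi$ contributes at least $D(\Xi_k)$, because Gaussians maximize entropy. By the variational formula for relative entropy, the conditional law of $\Delta$ contributes at least $\mathbb E\big(tu^{\mathrm T}\Delta v-\Lambda(tuv^{\mathrm T})\big)$, for any $t$. Therefore

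$$\mathbb E\Lambda(tuv^{\mathrm T})-D(\Xi_k)\ge\mathbb E\Big(\tfrac t2\operatorname{Tr}XG_k(\Delta)-D(G_k(\Delta))+\tfrac{\tau_k}2(t\lambda-1)\Big)-(1+\delta)p. \tag{A.10}$$

Checking one eigenvalue at a time gives

$$\tfrac{t_k}2\operatorname{Tr}XG_k(\Delta)-D(G_k(\Delta))\ge\Psi(t_k\Delta).$$

Also, $\tau_k>0$ implies $t_k=1$. For $t=t_k$, the right side of (A.10) is thus at least $\psi(t_k)-(1+2\delta)p$.

For $k=2K$ and $t=2$, it is at least $2\psi(1)+Tp/2-2p$. Since $D\ge0$ and $\Lambda(2z)\le4\Lambda(z)$, a large enough $T$ gives $\mathbb E\Lambda(uv^{\mathrm T})\ge Tp/9$ at $k=2K$.

It remains to pass to the profiles. Jointly Gaussian variables with covariance $c_{ij}$ satisfy

$$\mathbb Eu_i^2v_j^2=\mathbb Eu_i^2\,\mathbb Ev_j^2+2c_{ij}^2+4c_{ij}\,\mathbb Eu_i\,\mathbb Ev_j. \tag{A.11}$$

Conditionally on $\Delta$, this is at most $(z(\Xi_k(\Delta))_{ij}+2|c_{ij}|)^2$. Here $(c_{ij})=UG_k(\Delta)V^{\mathrm T}$ has Frobenius norm $O(1)$ by (A.2). Concavity of $\varphi$, followed by (A.4), (A.8) and (A.9), gives

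$$\mathbb E\big(\Lambda(t_kuv^{\mathrm T})\mid\Delta\big)\le\sum_jH_k\big(t_k^2\hat v_j(\Xi_k(\Delta))^2\big)+O(\delta p).$$

Averaging, with concavity of $H_k$, proves (5) and (6) for small $\delta$. □

This point has slack at least $1/N$ in every constraint except $\Sigma\succcurlyeq\mu\mu^{\mathrm T}$. The constraint functions have polynomial Lipschitz constants. Adding a small multiple of $I$ to $\Sigma$ therefore shows that $\mathscr C$ contains a ball of inverse polynomial radius. The saddle point problems in Step 2 can thus be solved to the required accuracy in polynomial time by the ellipsoid method (Grötschel, Lovász, & Schrijver, 1993).

### A.3. The centering step succeeds

We maintain an event $\mathscr E'\subseteq\mathscr E$ on which $|\zeta-\nu|^2\le1-i\delta/8$ after $i$ updates. Initially, $\mathscr E'=\mathscr E$.

Suppose that Step 2 produces $Z$. By Lemma 1,

$$\mathbb E\big((\zeta-\nu)^{\mathrm T}Z(\zeta-\nu)\mid\mathscr E'\big)\ge\delta.$$

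Since $Z\preccurlyeq\Pi+\delta I/2$, we have $|\Pi(\zeta-\nu)|^2\ge\delta/4$ with conditional probability at least $\delta/4$.

The rank of $\Pi$ is at most $2q/\delta$. For each such $\zeta$, the random increment lies within $\sqrt{\delta/8}$ of $\Pi(\zeta-\nu)$ with probability at least $\chi\doteq(\delta/32)^{q/\delta}$, which is inverse polynomial. In that case $|\zeta-\nu|^2$ decreases by at least $\delta/8$.

By Fubini's theorem, with probability at least $\chi\delta/8$ the increment achieves this decrease on a fraction at least $\chi\delta/8$ of $\mathscr E'$. Replace $\mathscr E'$ by that subset.

There can be at most $8/\delta$ such updates. The total loss in the probability of $\mathscr E'$ is polynomial, so Lemma 1 remains applicable. Hence Step 3 is reached with inverse polynomial probability. Since $\Gamma\preccurlyeq\Sigma_\nu$, at that point

$$\text{the }q\text{ largest eigenvalues of }\Gamma\text{ have sum at most }2\delta. \tag{A.12}$$

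### A.4. Analysis of the rounding

**Lemma 2.** *With probability at least $1/2$ in Step 3, for all $k$,*

$$\|\theta_k\|_*=O(p),\qquad\|\theta_{k+1}-\theta_k\|_*=O(p/\sqrt K), \tag{A.13}$$

$$\ell_k(\xi_k)-\Lambda(\theta_k)+\psi(t_k)\le(1+\gamma/3)p,\qquad\Lambda(\theta_{2K})\ge Tp/11. \tag{A.14}$$

**Proof.** Fix $k$ and write $t=t_k$, $z=z(\Xi_k)$, $u=U\xi_k$ and $v=V\xi_k$. The covariance of $\xi_k$ is $C_k=G_k+\tau_k\Gamma$, and $\|C_k\|=O(\delta p)$.

Suppose that $w$ has rank at most $q$, entries bounded by 1, and $\|w\|_F=O(\sqrt p)$. Then

$$|\langle w,UC_kV^{\mathrm T}\rangle|=O(\delta p). \tag{A.15}$$

Indeed, $G_k$ contributes $O(\sqrt p)$ by (A.2). The other term is at most $2\delta\tau_k\|U^{\mathrm T}wV\|$ by (A.12) and von Neumann's trace inequality, and (A.6) applies.

*The mean of $\Lambda(\theta_k)$.* Round each $\hat u_i$ down to $\tilde u_i\in\{0\}\cup\{N^{-2}(1+\delta)^l:l\ge0\}$. There are at most $q$ distinct rounded values. Put $\tilde z_{ij}=\tilde u_i\hat v_j$. Call an entry *large* if $\tilde z_{ij}>\delta$, and *small* otherwise.

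Large entries belong to $\mathscr J$. Let $w_{ij}=\Lambda'(t\tilde z_{ij})$ on these entries, and zero elsewhere. This matrix has at most $q$ distinct rows, and $\|w\|_F\le\|\Lambda'(z)\|_F=O(\sqrt p)$. On large entries, convexity gives

$$\Lambda((\theta_k)_{ij})\ge\Lambda(t\tilde z_{ij})+tw_{ij}\big(\tfrac\pi2|u_iv_j|-\tilde z_{ij}\big).$$

By (F4), $\frac\pi2\mathbb E|u_i|\,\mathbb E|v_j|\ge\tilde z_{ij}$. The Gaussian covariance identity reads

$$\operatorname{Cov}(|u_i|,|v_j|)=(UC_kV^{\mathrm T})_{ij}\int_0^1\mathbb E\big(\operatorname{sgn}u_i\,\operatorname{sgn}(V\xi^{(s)})_j\big)\,ds,$$

where $\xi^{(s)}$ is an $s$-correlated copy of $\xi_k$. Changing the signs of rows and columns of $w$ preserves the hypotheses of (A.15). Hence $\sum w_{ij}\operatorname{Cov}(|u_i|,|v_j|)=O(\delta p)$. We also have $\Lambda(t\tilde z_{ij})\ge(1+\delta)^{-2}\Lambda(tz_{ij})$ on large entries.

On small entries, $z_{ij}\le2\delta$. By (2), (A.11) and $\mathbb Eu_i^4v_j^4=O(z_{ij}^4)$,

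$$\mathbb E\Lambda((\theta_k)_{ij})\ge(1-O(\delta^2))\Lambda(tz_{ij})+\tfrac23t^2(UC_kV^{\mathrm T})_{ij}\,\mathbb Eu_i\,\mathbb Ev_j.$$

Consider the matrix equal to $\mathbb Eu_i\,\mathbb Ev_j$ on small entries and zero elsewhere. It is a row and column scaling of a mask with at most $q$ distinct rows. Its entries are bounded by $z_{ij}\le2\delta$, so its squared Frobenius norm is $O(p)$ by (2) and (A.8). Thus (A.15) applies again. Summing over both kinds of entries gives

$$\mathbb E\Lambda(\theta_k)\ge\Lambda(tz)-O(\delta p). \tag{A.16}$$

*Fluctuations.* Every fixed moment of $[\xi_k]$ is $O(1)$. By (A.4), (A.7) and $[\eta]\le|\eta|/\sqrt p$, the gradient of $\Lambda(\theta_k)$ with respect to $\xi_k$ has norm $O(\sqrt p\,(1+[\xi_k]^3))$. The Gaussian Poincaré inequality yields

$$\operatorname{Var}\Lambda(\theta_k)=O(p\|C_k\|)=O(\delta p^2).$$

For the logarithmic density, direct calculation gives

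$$\mathbb E\ell_k(\xi_k)=D(C_k)+\tfrac12\tau_k|\mu|^2=D(\Xi_k)+\tfrac12\ln(1+\tau_k\mu^{\mathrm T}C_k^{-1}\mu),$$

$$\operatorname{Var}\ell_k(\xi_k)=\tfrac12\|C_k-I\|_F^2+\tau_k\mu^{\mathrm T}C_k\mu.$$

The mean is $D(\Xi_k)+O(\ln p)$, which is $O(p)$ by (4), (5), (A.3) and (A.8). The inequality $(y-1)^2\le2\max\{1,y\}(y-1-\ln y)$ then bounds the variance by $O(\delta p^2)$.

By Chebyshev's inequality, with probability at least $0.9$, all the $\Lambda(\theta_k)$ and $\ell_k(\xi_k)$ are within $O(\sqrt{K\delta}\,p)$ of their means. Together with (4)–(6) and (A.16), this proves (A.14) for small $\delta$.

*Increments.* By (3), $\|G_{k+1}^{1/2}-G_k^{1/2}\|=O(1/K)$. Thus $[\xi_{k+1}-\xi_k]$ has $L^4$ norm $O(1/K)$, and (A.7) gives

$$\mathbb E\|\theta_{k+1}-\theta_k\|_*^2=O(p^2/K^2).$$

With probability at least $0.9$, the sum of these squared increments is $O(p^2/K)$. Since $\theta_0=0$, both bounds in (A.13) follow. □

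### A.5. The acceptance probability

Call the event of Lemma 2 *regular*. Given a regular outcome, each interpolated tilt $\theta$ has a density with second moment $e^{\Lambda(2\theta)-2\Lambda(\theta)}=e^{O(p)}$.

By (A.8), $|\mathscr J|=O(Kp/\delta^2)$. For $t\le2$, replacing $\Delta$ by $S\circ\Delta$ therefore changes $\Psi(t\Delta)$ by $O(\sqrt{|\mathscr J|})\le\delta p$. By (A.3) and the Cauchy–Schwarz inequality, for each fixed $t\in[0,2]$,

$$\Psi(tS\circ\Delta)\le\psi(t)+2\delta p \tag{A.17}$$

except with tilted probability at most $e^{-p}$.

*Test (8) rarely fails.* By (A.4) and (A.13), $\Lambda(\theta)\ge\Lambda(\theta_k)-O(p/\sqrt K)$. Under the tilt $\theta$, we also have

$$\mathbb Ee^{\langle\theta-\theta_k,\Delta\rangle}=e^{\Lambda(2\theta-\theta_k)-\Lambda(\theta)}\le e^{O(p/\sqrt K)}.$$

Combine Markov's inequality with (A.14) and (A.17). For large $K$ and small $\delta$, test (8) fails with probability at most $2e^{-\delta p}$, for every regular outcome and every $\omega$.

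*The final tilt produces a large eigenvalue.* Draw $\Delta$ with tilt $\theta=\theta_{2K}$, and put $t'=1+\gamma/4$. Given a regular outcome, both $\langle\theta,\Delta\rangle\ge\Lambda(\theta)-p$ and (A.17) at $t'$ hold except with probability $2e^{-p}$.

When they hold, (A.14) bounds the logarithmic density of $(\xi_{2K},\Delta)$ with respect to $\mathcal N\otimes\mathrm{Prob}$ by

$$t'\langle\theta,\Delta\rangle-\Psi(t'S\circ\Delta)+\Big(3p+\psi(t')-\psi(1)-\frac\gamma4\Big(\frac T{11}-1\Big)p\Big).$$

By (A.3), the last parenthesis is at most $-p$ when $T$ is large in terms of $\gamma$. If $\lambda(S\circ\Delta)<1-3\gamma/4$, identity (9) applies with $t'$. Integrating, we see that this case has probability at most $e^{-p}$.

Consequently, with probability at least $1/4$, the outcome is regular and the final draw satisfies $\lambda(S\circ\Delta)\ge1-3\gamma/4$.

*Test (7) holds on an interval.* Couple the draws for all $\omega\in[0,2K]$ by

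$$\Delta_{ij}(\omega)=\theta_{ij}^{-1}\ln\big((1-\upsilon_{ij})e^{-\theta_{ij}}+\upsilon_{ij}e^{\theta_{ij}}\big),$$

where the $\upsilon_{ij}$ are independent and uniform on $[0,1]$, and the formula is extended continuously at $\theta_{ij}=0$. This is the quantile function of the tilted law. It is 1-Lipschitz in $\theta_{ij}$, because the logarithm vanishes at zero and has second derivative in $[0,1]$.

On a regular outcome, $f(\omega)\doteq\lambda(S\circ\Delta(\omega))$ is thus $O(p)$-Lipschitz. Suppose also that $f(2K)\ge1-3\gamma/4$. If $f(0)\ge1-3\gamma/4$, then (7) holds on $[0,c/p]$, since $t_0=0$. Otherwise $f$ takes the value $1-3\gamma/4$, and (7) holds on an adjacent interval of length $c/p$.

The acceptance probability in Step 4 is therefore at least

$$\frac c{8Kp}-2e^{-\delta p}\ge\frac c{16Kp}.$$

Multiplying by the inverse polynomial success probabilities of Steps 0–2 proves Theorem 1(b). □
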